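\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\anc}[1]{\mathcal{A}(#1)}
\newcommand{\des}[1]{\mathcal{D}(#1)}
\newcommand{\grp}{\mathcal{G}}
\newcommand{\cls}{\mathcal{P}}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sharp Stability Margins for Decentralized Linear Quadratic\\
Regulators on Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
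The optimal decentralized linear quadratic regulator (LQR) on a directed acyclic graph is known to have the classical gain and phase margins when the input matrix $B$, the input weight $R$, and the perturbation are all block-diagonal. We relax all three restrictions. For any $R$, and any $B$ whose diagonal blocks have full column rank, the gain changes $k$ at node $i$ that are tolerated for all dynamics and state costs are, up to endpoints, those with $|k-1|<\sigma_i|k|$. The number $\sigma_i$ is explicit. It is positive exactly when the descendants of node $i$ can cancel the direct effect of its input on their states. When every node can be compensated in this way, one structured singular value decides whether a stable linear time-invariant perturbation, coupled arbitrarily across nodes, creates an open right half-plane pole for some plant of some order. For block-diagonal $B$ and $R$, the radius of fully coupled perturbations, linear or nonlinear, that is guaranteed over plants of all orders is exactly the centralized radius divided by the square root of the largest number of ancestors of a node, counting the node itself.
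\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

In vehicle platoons, irrigation canals, and production lines, information often travels in one direction, and each controller sees only its own subsystem and those upstream. The hardware need not be so neatly divided. One actuator may act on several subsystems, several actuators may share an energy budget, and a common power supply may cause the command sent to one actuator to affect another.

When the dynamics and the information follow the same directed acyclic graph (DAG), the decentralized LQR problem has an explicit solution \cite{shah,swigart}. The optimal controller is dynamic, because each node predicts the states of its descendants. Its robustness is therefore not settled by the classical margins of centralized LQR \cite{kalman,safonov,lehtomaki}, which can be lost entirely once an estimator enters the loop \cite{doyle78}.

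Kashyap and Lessard \cite{kl} proved that the classical margins do survive if $B$ and $R$ are block-diagonal and each node's input has its own linear time-invariant (LTI) perturbation. They showed numerically that the margins can deteriorate for other $B$ and $R$, and they noted without proof that their approach extends to nonlinear perturbations. We know of no stronger guarantee for this controller. It remains to find out what is guaranteed for general $B$ and $R$, and what happens when the perturbation couples different nodes.

In this paper, we address both questions, with a converse for each answer.
\begin{itemize}
\item For independent perturbations, we attach a number $\sigma_i\in[0,1]$ to each node, computed from $B$ and $R$. The node has gain margin $\frac{1}{1+\sigma_i}<k<\frac{1}{1-\sigma_i}$ and phase margin $2\arcsin(\sigma_i/2)$. If the diagonal blocks of $B$ have full column rank, the endpoints of the gain interval are the best possible \emph{for every fixed pair} $(B,R)$ (Theorem~\ref{thm:indep} and Corollary~\ref{cor:margins}). The theorem of \cite{kl} is a case in which all $\sigma_i=1$.
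\item If all $\sigma_i>0$, we give a necessary and sufficient condition for an arbitrary stable LTI perturbation to create no open right half-plane pole, over plants of all orders with the same input weight and input coupling (Theorem~\ref{thm:coupled}).
\item For block-diagonal $B$ and $R$, we find the exact radius, again over plants of all orders, for nonlinear perturbations that couple the nodes within prescribed groups (Theorem~\ref{thm:groups}). It is $1$ for singleton groups, and $1/\sqrt N$ for a fully coupled chain of $N$ nodes.
\end{itemize}
The last two converses come from a construction of decentralized LQR problems with a prescribed limiting sensitivity function.

Sections~\ref{sec:lqr} and~\ref{sec:dec} collect background on centralized and decentralized LQR. Section~\ref{sec:main} contains the results and proofs, Section~\ref{sec:disc} gives examples, and Section~\ref{sec:conc} concludes.

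%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classical LQR stability margins}\label{sec:lqr}

We write $\Cp$ for the open right half-plane, $\rho$ for the spectral radius, and $M^\sim(s)=M(-s)^\tp$. For $P\succ0$, let $|w|_P^2=w^*Pw$ for vectors and $\|w\|_{P,t}^2=\int_0^t|w(\tau)|_P^2\,\mathrm d\tau$ for signals. The LQR problem for $\dot x=Ax+Bu$ asks for the feedback minimizing $\int_0^\infty(x^\tp Qx+u^\tp Ru)\,\mathrm dt$.

\begin{prop}[{\cite{kalman}, \cite[Ch.~14]{zdg}}]\label{prop:lqr}
Let $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(Q,A)$ detectable. The equation $A^\tp X+XA+Q-XBR^{-1}B^\tp X=0$ has a unique stabilizing solution $X\succeq 0$. The optimal cost is $x(0)^\tp Xx(0)$, and the optimal gain is $F=\ric(A,B,Q,R):=-R^{-1}B^\tp X$. The sensitivity $\bar S(s)=I+F(sI-A-BF)^{-1}B$ obeys the Kalman inequality
\begin{equation}\label{eq:kalman}
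\bar S(j\omega)^*R\,\bar S(j\omega)\preceq R\quad\text{for all }\omega\in\R.
\end{equation}
\end{prop}

Suppose the plant receives $v=\Delta u$ in place of $u$, where $\Delta$ is stable and LTI. By \cite{lehtomaki}, the loop remains stable if
\begin{equation}\label{eq:lehtomaki}
\Delta(j\omega)^*R+R\Delta(j\omega)\succ R\quad\text{for all }\omega\in\R.
\end{equation}
This says that $|v-u|_R<|v|_R$ for $u\neq0$. If the actuator error is measured relative to the delivered input, centralized LQR thus has a guaranteed radius of $1$, whatever the structure of $\Delta$.

Most of our worst-case examples have a small state cost. The following form of the familiar Hamiltonian invariant subspace argument describes that limit, and allows $A$ to have imaginary eigenvalues.

\begin{lem}\label{lem:limit}
Let $(A,B)$ be stabilizable and $R\succ0$. As $\varepsilon\downarrow0$, the gain $\ric(A,B,\varepsilon I,R)$ converges to a gain $F^0$ such that $A+BF^0$ has no eigenvalue in $\Cp$. If $Z$ is Hurwitz and $V,Y,C$ satisfy
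\begin{equation}\label{eq:ham}
AV+BC=VZ,\qquad A^\tp Y+YZ=0,\qquad RC+B^\tp Y=0,
\end{equation}
then $F^0(sI-A-BF^0)^{-1}V=C(sI-Z)^{-1}$.
\end{lem}

\begin{proof}
The optimal cost is nonnegative and monotone in $\varepsilon$, so the Riccati solutions converge to some $X^0$. Put $F^0=-R^{-1}B^\tp X^0$ and $A_0=A+BF^0$. Then $A_0$ is a limit of Hurwitz matrices, and the limiting Riccati equation reads $A_0^\tp X^0+X^0A=0$. By \eqref{eq:ham}, $A_0^\tp Y=-YZ+X^0BC$. Therefore
\[
A_0^\tp(Y-X^0V)+(Y-X^0V)Z=X^0(BC+AV-VZ)=0.
\]
Since $A_0^\tp$ and $-Z$ have no common eigenvalue, $Y=X^0V$. Hence $F^0V=C$ and $A_0V=VZ$, which gives the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decentralized LQR control}\label{sec:dec}

Fix a DAG on the nodes $1,\dots,N$. Let $\anc i$ and $\des i$ be the ancestors and descendants of node $i$, both including $i$. The nodes are numbered so that $\ell\in\des i$ implies $\ell\ge i$. Node $i$ has a state $x_i$ and an input $u_i\in\R^{m_i}$, and $m=\sum_i m_i$.

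Let $E_i$ and $J_i$ be the block columns of the identity matrix indexed by $i$ and by $\des i$. We use these symbols for both the state and input partitions, and write $M_{\des i}=J_i^\tp MJ_i$. A matrix is \emph{supported on} $\des i$ if its other block rows vanish. It is \emph{structured} if, for each $i$, its $i$-th block column is supported on $\des i$. Structured matrices are block lower-triangular, are closed under products and inverses, and satisfy
\begin{equation}\label{eq:restrict}
MJ_i=J_iM_{\des i},\qquad J_i^\tp M^\tp=M_{\des i}^\tp J_i^\tp.
\end{equation}

\begin{defn}
A \emph{problem} is a real quadruple $(A,B,Q,R)$ with $A$ and $B$ structured, $Q\succeq0$, $R\succ0$, every $(A_{ii},B_{ii})$ stabilizable, and $(Q,A)$ detectable.
\end{defn}

The restriction of a problem to $\des i$ satisfies the hypotheses of Proposition~\ref{prop:lqr}. Define
\[
F_i=\ric(A_{\des i},B_{\des i},Q_{\des i},R_{\des i}),\qquad \bar A_i=A_{\des i}+B_{\des i}F_i,
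\]
and let $\bar S_i$ be the sensitivity of this centralized sub-problem.

\begin{prop}[\cite{shah,swigart}]\label{prop:dec}
Suppose that the nodes are driven by independent white noises, and that $u_i$ may depend causally on the states in $\anc i$ only. The average cost is minimized by the controller
\[
u=\sum_iJ_iF_i\xi_i,\qquad x=\sum_iJ_i\xi_i.
\]
The blocks of $\xi_i$ indexed by $\des i\setminus\{i\}$ are controller states, and evolve according to the corresponding rows of $\dot\xi_i=\bar A_i\xi_i$. The remaining block of each $\xi_i$ is recovered from the measured state through the second equation.
\end{prop}

Now let the plant be $\dot x=Ax+Bv$, where $v=u+d$ and $d$ is the actuator error. By \eqref{eq:restrict}, $Ax+Bu=\sum_iJ_i\bar A_i\xi_i$. Differentiating $x=\sum_iJ_i\xi_i$ thus gives
\begin{equation}\label{eq:loop}
\dot\xi_i=\bar A_i\xi_i+J_i^\tp E_iE_i^\tp Bd.
\end{equation}
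The vector $\xi=(\xi_1,\dots,\xi_N)$ is a state for the plant and controller together. The maps from $d$ to $u$ and from $d$ to $v$ are
\begin{equation}\label{eq:H}
H(s)=\sum_iJ_iF_i(sI-\bar A_i)^{-1}J_i^\tp E_iE_i^\tp B,\qquad S=I+H.
\end{equation}
Both are stable and structured.

An \emph{LTI perturbation} is a relation $v=\Delta u$ with $\Delta$ stable, proper, and rational. We allow complex coefficients, so that phase shifts are included. The loop is well-posed because $H$ is strictly proper. Its poles in the closed right half-plane are the zeros there of
\begin{equation}\label{eq:chi}
\chi=\det\bigl(I-H(\Delta-I)\bigr)=\det\bigl(\Delta+S(I-\Delta)\bigr),\qquad \chi(\infty)=1.
\end{equation}
The result we improve is the following.

\begin{prop}[Kashyap and Lessard \cite{kl}]\label{prop:kl}
If $B$, $R$, and the LTI perturbation $\Delta$ are block-diagonal and \eqref{eq:lehtomaki} holds, then the decentralized loop is internally stable.
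\end{prop}

We describe nonlinear and time-varying perturbations by inequalities between $u$ and $v$, with an offset $c\ge0$ that accounts for the initial state of the perturbation. Such a constraint is \emph{tolerated} if there is a constant $c_0$ such that every trajectory on $[0,\infty)$ that satisfies it, with $d$ locally square-integrable, obeys $\|d\|_{L_2}\le c_0(|\xi(0)|+c)$. By \eqref{eq:loop}, $\xi$, $u$, and $v$ then obey bounds of the same form, and $\xi(t)\to0$.

Finally, fix $A$, $B$, $R$, and $\Delta$, and take $Q=\varepsilon I$. By Lemma~\ref{lem:limit}, as $\varepsilon\downarrow0$ the functions $H$, $S$, $\chi$ converge locally uniformly on $\Cp$ to rational functions $H^0$, $S^0$, $\chi^0$, and $\chi^0(\infty)=1$. Hurwitz's theorem gives
\begin{equation}\label{eq:hurwitz}
\chi^0\text{ has a zero in }\Cp\quad\Longrightarrow\quad\text{the loop has a pole in $\Cp$ for all small }\varepsilon>0.
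\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{sec:main}

The margins depend on $B$ through the following property, which we name after the matching condition of robust control \cite{drazenovic}.

\begin{defn}\label{def:matched}
Node $i$ is \emph{matched} if there is a matrix $T_i\in\R^{m\times m_i}$, supported on $\des i$, with
\[
E_i^\tp T_i=I\qquad\text{and}\qquad BT_i=E_iB_{ii}.
\]
For a matched node, fix such a $T_i$ and define the symmetric matrices $\hat R_i$ and $\check R_i$ by
\[
\hat R_i=T_i^\tp RT_i,\qquad
w^*\check R_iw=\min\bigl\{y^*Ry:\ y\text{ supported on }\des i,\ y_i=w\bigr\}.
\]
Set $\sigma_i=\lambda_{\min}(\hat R_i^{-1}\check R_i)^{1/2}$ for a matched node, and $\sigma_i=0$ otherwise.
\end{defn}

In words, the strict descendants of a matched node can cancel the direct effect of its input on their states. All nodes are matched if $B$ is block-diagonal, or if every $B_{\ell\ell}$ has full row rank. If every $B_{\ell\ell}$ has full column rank, then so does $B$, and $T_i$ is unique when it exists. The matrix $\check R_i$ is a Schur complement of $R_{\des i}$. Taking $y=T_iw$ shows that $0\prec\check R_i\preceq\hat R_i$, so $0<\sigma_i\le1$ at a matched node.

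\subsection*{Independent perturbations}

\begin{thm}\label{thm:indep}
Consider the controller of Proposition~\ref{prop:dec}. In (a) and (b), the problem is arbitrary and the inputs of unmatched nodes are left unperturbed.
\begin{enumerate}
\item[(a)] The loop is internally stable for every LTI perturbation $\Delta=\diag\{\Delta_i\}$ that satisfies, at each matched node,
\begin{equation}\label{eq:indep}
(\Delta_i(j\omega)-I)^*\hat R_i(\Delta_i(j\omega)-I)\prec\Delta_i(j\omega)^*\check R_i\Delta_i(j\omega)\quad\text{for all }\omega\in\R.
\end{equation}
\item[(b)] For $0\le\gamma<1$, the following constraint is tolerated:
\[
\|v_i-u_i\|^2_{\hat R_i,t}\le\gamma^2\|v_i\|^2_{\check R_i,t}+c^2\quad\text{for all matched $i$ and all }t\ge0.
\]
\item[(c)] Fix any $R\succ0$ and any structured $B$ whose diagonal blocks have full column rank. Let $i$ be any node, and let $k\in\R$ satisfy $|k-1|>\sigma_i|k|$. There is a problem $(A,B,Q,R)$ with $Q\succ0$ for which the single perturbation $v_i=ku_i$ creates a pole in $\Cp$.
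\end{enumerate}
\end{thm}

\begin{rem}
If $B$ and $R$ are block-diagonal, we may take $T_i=E_i$, and then $\hat R_i=\check R_i=R_{ii}$. Condition \eqref{eq:indep} becomes \eqref{eq:lehtomaki}, so (a) contains Proposition~\ref{prop:kl}. At an unmatched node, (c) applies to every $k\neq1$. Such a node has no guaranteed margin, just as in LQG \cite{doyle78}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
As in \cite{kl}, we use triangularity to reduce to diagonal blocks and then apply the Kalman inequalities of the sub-problems. The new step is to evaluate $S$ along $T_i$. If node $i$ is matched, only one term of \eqref{eq:H} survives multiplication by $T_i$. Since $J_i^\tp E_iB_{ii}=B_{\des i}J_i^\tp T_i$, we get
\begin{equation}\label{eq:column}
ST_i=T_i+J_iF_i(sI-\bar A_i)^{-1}J_i^\tp E_iB_{ii}=J_i\bar S_iJ_i^\tp T_i.
\end{equation}
This matrix is supported on $\des i$, and its $i$-th block is $S_{ii}$. The definition of $\check R_i$ and inequality \eqref{eq:kalman} for $\bar S_i$ give, on the imaginary axis,
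\begin{equation}\label{eq:colineq}
S_{ii}^*\check R_iS_{ii}\preceq(ST_i)^*R(ST_i)\preceq\hat R_i.
\end{equation}

\emph{Part (a).} We have $\chi=\prod_i\det(I-H_{ii}(\Delta_i-I))$, and unmatched nodes contribute the factor $1$. For a matched node, consider $\det(I-\tau H_{ii}(\Delta_i-I))$ for $\tau\in[0,1]$. It equals $1$ at $\tau=0$ and at $s=\infty$. By the argument principle, it suffices to show that it never vanishes at a point $s=j\omega$.

If it did, there would be $w\neq0$ with $w=\tau H_{ii}e$, where $e=(\Delta_i-I)w$. Then $w+\tau e=\tau S_{ii}e$, so by \eqref{eq:colineq},
\[
\varphi(\tau):=|w+\tau e|^2_{\check R_i}-\tau^2|e|^2_{\hat R_i}\le0.
\]
With $w$ and $e$ held fixed, $\varphi$ is concave because $\check R_i\preceq\hat R_i$. Also $\varphi(0)>0$, and $\varphi(1)>0$ by \eqref{eq:indep}. This is a contradiction.

\emph{Part (b).} The signal $v$ is the sum of $Sd$ and an exponentially decaying free response. Triangularity, causality, and \eqref{eq:colineq} give a constant $c_1$ such that, at each matched node,
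\[
\|v_i\|_{\check R_i,t}\le\|d_i\|_{\hat R_i,t}+c_1\Bigl(|\xi(0)|+\sum_{\ell<i}\|d_\ell\|_{I,t}\Bigr).
\]
The constraint implies $\|d_i\|_{\hat R_i,t}\le\gamma\|v_i\|_{\check R_i,t}+c$. Since $\gamma<1$, and $d_\ell=0$ at unmatched nodes, induction on $i$ bounds $\|d\|_{I,t}$ by a multiple of $|\xi(0)|+c$, uniformly in $t$.

\emph{Part (c).} Here $\chi=\det(I-(k-1)H_{ii})$, which depends only on the data restricted to $\des i$. Any problem on $\des i$ extends to the whole graph, with the given $B$ and $R$, by padding $A$ with $-I$ and $Q$ with $I$. We may therefore assume that $\des i$ is the whole graph. Then
\[
H_{ii}=E_i^\tp F(sI-A-BF)^{-1}E_iB_{ii},\qquad F=\ric(A,B,Q,R).
\]

Suppose first that node $i$ is unmatched. Any solution of $BT_i=E_iB_{ii}$ would have $E_i^\tp T_i=I$, because $B_{ii}$ is injective. So there is no solution, and some vector $b=E_iB_{ii}w$ lies outside the range of $B$. As $[\,B\ \ b\,]$ has full column rank, we can choose $F$ with $FB=-I$ and $Fb=\frac{3}{k-1}E_iw$. Set
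\[
A=-I,\qquad X=F^\tp RF+(I+BF)^\tp(I+BF),\qquad Q=2X+F^\tp RF.
\]
Then $X\succ0$, $Q\succ0$, and $XB=-F^\tp R$, so $X$ solves the Riccati equation with gain $F$. Since $(BF)^2=-BF$, the eigenvalues of $A+BF$ lie in $\{-1,-2\}$, and $F=\ric(A,B,Q,R)$. From $F(A+BF)=-2F$ we obtain $(k-1)H_{ii}(s)w=\frac{3}{s+2}w$. Thus $\chi(1)=0$.

Suppose now that node $i$ is matched. Choose a real unit vector $w$ with $\check R_iw=\sigma_i^2\hat R_iw$. Let $\hat y=T_iw$, and let $\check y$ be the minimizer in Definition~\ref{def:matched}, so that $|\check y|_R=\sigma_i|\hat y|_R$. Put
\[
a=\frac{\sign(k-1)}{\sigma_i},\qquad h=\hat y-a\check y,\qquad z=\hat y+a\check y,\qquad\Phi=2I-zw^\tp E_i^\tp.
\]
Then $z^\tp Rh=0$, so $\Phi^\tp Rh=2Rh$. Also $\Phi\hat y=h$. The matrix $\Phi$ is structured because every node descends from $i$.

Let $B_{\mathrm d}=\diag\{B_{\ell\ell}\}$. Then $\Lambda=(B_{\mathrm d}^\tp B)^{-1}B_{\mathrm d}^\tp$ is a structured left inverse of $B$. Take $A=-I+B\Phi\Lambda$. This matrix is structured, and $A_{\ell\ell}=-I+B_{\ell\ell}(\Phi\Lambda)_{\ell\ell}$, so its diagonal pairs are stabilizable. We have
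\[
AB\hat y=-B\hat y+Bh,\qquad A^\tp\Lambda^\tp Rh=\Lambda^\tp Rh.
\]
Hence \eqref{eq:ham} holds with $(V,Y,C,Z)=(B\hat y,\ \Lambda^\tp Rh,\ -h,\ -1)$. Since $B\hat y=E_iB_{ii}w$, Lemma~\ref{lem:limit} gives
\[
H^0_{ii}(s)w=-\frac{E_i^\tp h}{s+1}=\frac{a-1}{s+1}\,w.
\]
So $\chi^0$ vanishes at $s=(k-1)(a-1)-1=|k-1|/\sigma_i-k>0$, and \eqref{eq:hurwitz} applies.
\end{proof}

\begin{cor}\label{cor:margins}
In every problem, the matched nodes independently have the gain and phase margins
\[
\frac1{1+\sigma_i}<k_i<\frac1{1-\sigma_i},\qquad|\phi_i|<2\arcsin\frac{\sigma_i}2,
\]
where $1/0=\infty$. Suppose the diagonal blocks of $B$ have full column rank. Then neither endpoint of the gain interval can be moved outward. Moreover, node $i$ has the classical gain margin $\frac12<k_i<\infty$ for all admissible $A$ and $Q$ if and only if
\begin{equation}\label{eq:classical}
B_{\mathcal D',i}=B_{\mathcal D'}R_{\mathcal D'}^{-1}R_{\mathcal D',i},\qquad\text{where }\mathcal D'=\des i\setminus\{i\}.
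\end{equation}
Here the subscript $\mathcal D',i$ selects the block rows $\mathcal D'$ of block column $i$.
\end{cor}

\begin{proof}
For $\Delta_i=kI$ with $k\in\mathbb C$, condition \eqref{eq:indep} reads $|k-1|<\sigma_i|k|$. This gives the margins, and Theorem~\ref{thm:indep}(c) gives the claim about endpoints. So the classical interval is guaranteed exactly when $\sigma_i=1$, that is, when $T_i$ exists and $T_iw$ is the minimizer in Definition~\ref{def:matched} for every $w$. That minimizer has $y_{\mathcal D'}=-R_{\mathcal D'}^{-1}R_{\mathcal D',i}w$. It satisfies $By=E_iB_{ii}w$ for all $w$ exactly when \eqref{eq:classical} holds.
\end{proof}

\subsection*{Coupled LTI perturbations}

A full matrix $\Delta$ can carry signals from a node back to its ancestors, and then $\chi$ no longer factors. Assume that all nodes are matched. The \emph{input coupling} $T=[\,T_1\ \cdots\ T_N\,]$ is then a structured matrix with identity diagonal blocks. For any such $T$ and any $R\succ0$, let $\cls(R,T)$ be the set of problems on the given DAG, with arbitrary state dimensions, that have input weight $R$ and block-diagonal $BT$. The choice $T=I$ gives the problems with block-diagonal $B$. Define
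\[
G_i=J_iR_{\des i}^{-1/2},\qquad K_i=R_{\des i}^{1/2}J_i^\tp T_i,\qquad
G=[\,G_1\ \cdots\ G_N\,],\qquad K=\diag\{K_i\}\,T^{-1}.
\]
Note that $G_iK_i=T_i$ and $GK=I$.

Let $\mu$ be the structured singular value for $N$ full complex blocks, of the same sizes as the $R_{\des i}$. We use the identities \cite{doyle82}, \cite[Ch.~11]{zdg}
\begin{equation}\label{eq:mu}
\mu(M)=\max_{\|\Xi_i\|\le1}\rho\bigl(\diag\{\Xi_i\}M\bigr)=\max_{U_i\text{ unitary}}\rho\bigl(\diag\{U_i\}M\bigr).
\end{equation}
For an LTI perturbation with a stable proper inverse, define
\[
\eta(\Delta)=\sup_{\omega\in\R}\mu\bigl(KW(j\omega)G\bigr),\qquad W=I-\Delta^{-1}.
\]
For any other LTI perturbation, set $\eta(\Delta)=\infty$.

\begin{thm}\label{thm:coupled}
Fix the DAG, $R$, and $T$, and let $\Delta$ be any $m\times m$ LTI perturbation. Some problem in $\cls(R,T)$ has a closed-loop pole in $\Cp$ if and only if $\eta(\Delta)>1$. If $\eta(\Delta)<1$, the loop is internally stable for every problem in $\cls(R,T)$.
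\end{thm}

The quantity $\eta$ treats the $N$ sub-problems as unrelated, although they are restrictions of one plant and one cost. The main task is to show that their worst cases can occur together. We prepare two lemmas. The first is an inverse optimality statement in the spirit of \cite{kalman}.

\begin{lem}\label{lem:realize}
For each $i$, let $\Sigma_i$ be a nonconstant stable real-rational $m\times m_i$ matrix, supported on $\des i$, with $\Sigma_i(\infty)=T_i$. Suppose that $\Sigma_\ell^\sim R\Sigma_i$ has no pole in the open left half-plane whenever $\ell\in\des i$. Then there are $A$ and $B$ such that $(A,B,\varepsilon I,R)\in\cls(R,T)$ for all $\varepsilon>0$, and $S^0T_i=\Sigma_i$ for all $i$.
\end{lem}

\begin{proof}
Take minimal realizations $\Sigma_i=T_i+C_i(sI-Z_i)^{-1}B_{ii}$. Each $Z_i$ is Hurwitz, and $C_i$ is supported on $\des i$ by controllability. Set
\[
Z=\diag\{Z_i\},\qquad C=[\,C_1\ \cdots\ C_N\,],\qquad B=\diag\{B_{ii}\}\,T^{-1},\qquad A=Z-BC.
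\]
These matrices are structured, and the diagonal blocks of $B$ are the $B_{ii}$. Since $A_{ii}=Z_i-B_{ii}C_{ii}$, each pair $(A_{ii},B_{ii})$ is controllable. So $(A,B,\varepsilon I,R)\in\cls(R,T)$.

Let $Y$ solve $Z^\tp Y+YZ+C^\tp RC=0$. In blocks, this can be written as
\[
C_\ell^\tp RC_i=(-sI-Z_\ell^\tp)Y_{\ell i}+Y_{\ell i}(sI-Z_i).
\]
Substituting into the product of the realizations gives
\begin{align*}
\Sigma_\ell^\sim R\Sigma_i=T_\ell^\tp RT_i
&+(T_\ell^\tp RC_i+B_{\ell\ell}^\tp Y_{\ell i})(sI-Z_i)^{-1}B_{ii}\\
&+B_{\ell\ell}^\tp(-sI-Z_\ell^\tp)^{-1}(C_\ell^\tp RT_i+Y_{\ell i}B_{ii}).
\end{align*}
The second term is the strictly proper stable part, so it vanishes for $\ell\in\des i$. By controllability and $BT_\ell=E_\ell B_{\ell\ell}$, it follows that $T_\ell^\tp(RC_i+B^\tp YE_i)=0$ for these $\ell$. The columns of the $T_\ell$ with $\ell\in\des i$ span the range of $J_i$, because $TJ_i=J_iT_{\des i}$ and $T_{\des i}$ is invertible. Hence
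\begin{equation}\label{eq:stationary}
J_i^\tp(RC_i+B^\tp YE_i)=0.
\end{equation}

We claim that \eqref{eq:ham} holds for the sub-problem on $\des i$, with $(J_i^\tp E_i,\ J_i^\tp YE_i,\ J_i^\tp C_i,\ Z_i)$ in the role of $(V,Y,C,Z)$. The first equation is the restriction of $AE_i+BC_i=E_iZ_i$ to $\des i$. The third is \eqref{eq:stationary}, by \eqref{eq:restrict}. For the second, the Lyapunov equation gives $A^\tp Y+YZ=-C^\tp(RC+B^\tp Y)$, and so
\[
A_{\des i}^\tp J_i^\tp YE_i+J_i^\tp YE_iZ_i=J_i^\tp(A^\tp Y+YZ)E_i=-C_{\des i}^\tp J_i^\tp(RC_i+B^\tp YE_i)=0.
\]
Lemma~\ref{lem:limit} and \eqref{eq:column} now give $S^0T_i=T_i+C_i(sI-Z_i)^{-1}B_{ii}$.
\end{proof}

The second lemma is an all-pass interpolation of the kind used to prove necessity in the small gain theorem \cite[Thm.~9.1]{zdg}. Call a square stable real-rational matrix $\Theta$ \emph{normalized inner} if $\Theta^\sim\Theta=I$ and $\Theta(\infty)=I$.

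\begin{lem}\label{lem:inner}
For every real $\omega_0\ne0$ and every unitary $U$, there is a normalized inner $\Theta$ with $\Theta(j\omega_0)=U$.
\end{lem}

\begin{proof}
The attainable values are closed under products. For $a>0$, let $b(s)=(s-a)^2/(s+a)^2$. Then $b(j\omega_0)=\exp(4j\arctan(a/\omega_0))$ takes every unimodular value except $1$ as $a$ varies. For a real unit vector $f$, the matrix $I+(b-1)ff^\tp$ is normalized inner. So all real reflections and all diagonal unitary matrices are attainable. Every unitary matrix is a product of these. Indeed, a diagonal factor makes its first column real, at most one reflection sends that column to the first coordinate vector, and induction on the dimension finishes the argument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
\emph{Suppose $\eta(\Delta)\le1$.} By \eqref{eq:column},
\[
S=G\diag\{\Xi_i\}K,\qquad\Xi_i=R_{\des i}^{1/2}\bar S_iR_{\des i}^{-1/2},
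\]
and $\|\Xi_i\|_\infty\le1$ by \eqref{eq:kalman}. So $\rho(SW)\le\eta(\Delta)$ on the imaginary axis and, by continuity, at infinity. Since $SW$ is stable, the argument principle shows that $\det(I-\tau SW)$ has no zero in the closed right half-plane for $0\le\tau<1$. If $\eta(\Delta)<1$, the same holds for $\tau=1$. As $\chi=\det(I-SW)\det\Delta$, the loop is then internally stable. If $\eta(\Delta)=1$, let $\tau\uparrow1$. Since $\chi\not\equiv0$, Hurwitz's theorem shows that $\chi$ has no zero in $\Cp$.

\emph{Suppose $\eta(\Delta)>1$.} We construct an unstable loop in three steps.

\emph{Step 1: choosing a frequency.} If $\Delta(s_0)$ is singular for some $s_0\in\Cp$, apply Lemma~\ref{lem:realize} to $\Sigma_i=bT_i$, where
\[
b(s)=\frac{(s-s_0)(s-\bar s_0)}{(s+s_0)(s+\bar s_0)}.
\]
The products $\Sigma_\ell^\sim R\Sigma_i$ are constant. We get $S^0=bI$ and $\chi^0(s_0)=\det\Delta(s_0)=0$, and \eqref{eq:hurwitz} finishes the proof.

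Otherwise, there is a real $\omega_0\neq0$ such that $\Delta_0=\Delta(j\omega_0)$ is invertible and $W_0=I-\Delta_0^{-1}$ satisfies $\mu(KW_0G)>1$. If $\Delta$ has a stable proper inverse, this follows by continuity. If not, $\det\Delta$ has an isolated zero on the imaginary axis or at infinity. For $j\omega_0$ near that zero, $\Delta_0$ is invertible and has an eigenvalue of modulus below $\frac12$. Then $\mu(KW_0G)\ge\rho(W_0GK)=\rho(W_0)>1$.

By \eqref{eq:mu}, there is a unitary $U=\diag\{U_i\}$ such that $GUKW_0$ has an eigenvalue $\lambda$ with $|\lambda|>1$.

\emph{Step 2: making the sub-problems compatible.} By Lemma~\ref{lem:inner}, choose normalized inner $\Theta_i$ with $\Theta_i(j\omega_0)=U_i$. Let $p$ be a real Hurwitz polynomial of positive degree such that every $p\Theta_i$ is polynomial. Define
\[
\theta(s)=(-1)^{\deg p}\,\frac{p(-s)}{p(s)}\,\theta_1(s),
\]
where the scalar normalized inner function $\theta_1$ is chosen by Lemma~\ref{lem:inner} so that $\theta(j\omega_0)=1$. Then $\theta$ is normalized inner and has a zero in $\Cp$. None of $\theta^\sim$, $\Theta_i^\sim$, and $\theta^\sim\Theta_i$ has a pole in the open left half-plane. For an integer $n\ge1$, set
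\[
\Sigma_i=\theta^{\,n+i}\,G_i\Theta_iK_i.
\]
This matrix is stable and supported on $\des i$. It equals $T_i$ at infinity and vanishes at the zeros of $\theta$, so it is nonconstant. Since $G_i^\tp RG_i=I$, the product $\Sigma_i^\sim R\Sigma_i$ is constant. For $\ell>i$,
\[
\Sigma_\ell^\sim R\Sigma_i=(\theta^\sim)^{\ell-i-1}\,K_\ell^\tp\Theta_\ell^\sim G_\ell^\tp RG_i\,(\theta^\sim\Theta_i)\,K_i,
\]
which has no pole in the open left half-plane. Lemma~\ref{lem:realize} therefore provides, for each $n$, a plant with
\[
S^0=\theta^nM,\qquad M=G\diag\{\theta^i\Theta_i\}K.
\]
Here $M$ does not depend on $n$, and $M(j\omega_0)=GUK$.

\emph{Step 3: locating a pole.} Since $\theta$ is normalized inner, $\theta(s)=\prod_a(s-a)/(s+\bar a)$, where $a$ runs over its zeros, all of which lie in $\Cp$. Using $\theta(j\omega_0)=1$, we find
\[
\theta'(j\omega_0)=-\delta,\qquad\delta=\sum_a\frac{2\re a}{|j\omega_0-a|^2}>0.
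\]
Hence $\theta(j\omega_0+\zeta/n)^n\to e^{-\delta\zeta}$ as $n\to\infty$, locally uniformly in $\zeta\in\mathbb C$. Write $\chi_n^0$ for the function $\chi^0$ of the $n$-th plant. By \eqref{eq:chi},
\[
\chi_n^0(j\omega_0+\zeta/n)\longrightarrow\det\bigl(I-e^{-\delta\zeta}GUKW_0\bigr)\det\Delta_0,
\]
again locally uniformly. The limit is nonzero for large real $\zeta$. It vanishes at $\zeta=\delta^{-1}\log\lambda$, which lies in $\Cp$. By Hurwitz's theorem, $\chi_n^0$ has a zero in $\Cp$ for large $n$. Fix such an $n$ and apply \eqref{eq:hurwitz}.
\end{proof}

\begin{cor}\label{cor:triangular}
If $\Delta$ is block lower-triangular and has a stable proper inverse, then
\[
\eta(\Delta)=\max_i\bigl\|\hat R_i^{1/2}(I-\Delta_{ii}^{-1})\check R_i^{-1/2}\bigr\|_\infty.
\]
In particular, the phase margins of Corollary~\ref{cor:margins} cannot be improved over $\cls(R,T)$.
\end{cor}

\begin{proof}
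The matrix $G\diag\{\Xi_i\}KW$ is block lower-triangular, with diagonal blocks $E_i^\tp G_i\Xi_iK_iW_{ii}$. Over contractions $\Xi_i$, the largest spectral radius of the $i$-th block is $\|K_iW_{ii}E_i^\tp G_i\|$. Now use $K_i^\tp K_i=\hat R_i$ and the Schur complement identity $E_i^\tp G_iG_i^\tp E_i=\check R_i^{-1}$. A phase shift $\phi$ at node $i$ alone gives $\eta=2|\sin(\phi/2)|/\sigma_i$.
\end{proof}

\subsection*{Coupling within groups of nodes}

For block-diagonal $B$ and $R$, the price of coupling can be read off the graph. Partition the nodes into groups $\grp_1,\dots,\grp_q$, for instance according to which actuators share a power supply. For $\gamma>0$, consider the constraint
\begin{equation}\label{eq:groups}
\sum_{i\in\grp_\alpha}\|v_i-u_i\|_{R_{ii},t}^2\le\gamma^2\sum_{i\in\grp_\alpha}\|v_i\|_{R_{ii},t}^2+c^2\quad\text{for all $\alpha$ and all }t\ge0.
\end{equation}
A \emph{selection} $\pi$ picks one node $\pi(\alpha)$ from each group $\grp_\alpha$. Define the $q\times q$ matrix $\Gamma^\pi$ and the number $\kappa$ by
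\[
\Gamma^\pi_{\alpha\beta}=\bigl|\anc{\pi(\alpha)}\cap\grp_\beta\bigr|,\qquad\kappa=\max_\pi\sqrt{\rho(\Gamma^\pi)}.
\]

\begin{thm}\label{thm:groups}
Fix the DAG, the groups, and a block-diagonal $R\succ0$.
\begin{enumerate}
\item[(a)] If $\gamma<1/\kappa$, then \eqref{eq:groups} is tolerated in every problem with block-diagonal $B$.
\item[(b)] If $\gamma>1/\kappa$, there is a constant real $\Delta$ that satisfies \eqref{eq:groups} with $c=0$ and creates a pole in $\Cp$ for some problem with block-diagonal $B$.
\end{enumerate}
\end{thm}

\begin{proof}
After rescaling each input, we may assume $R=I$. We take $T=I$.

\emph{Part (a).} Fix $r$ with $\kappa^2<r<\gamma^{-2}$. We first find positive weights $\nu_i$, constant on each group, such that
\begin{equation}\label{eq:weights}
\sum_{i\in\anc\ell}\nu_i\le r\nu_\ell\quad\text{for every node }\ell.
\end{equation}
This is the standard policy improvement argument \cite{howard}; see also \cite{blondel}. For each selection, $(rI-\Gamma^\pi)^{-1}$ is entrywise nonnegative, and $\lambda^\pi=(rI-\Gamma^\pi)^{-1}\mathbf1$ is positive, where $\mathbf 1$ is the all-ones vector. Choose $\pi$ to maximize $\mathbf1^\tp\lambda^\pi$, and let $\nu_i=\lambda^\pi_\alpha$ for $i\in\grp_\alpha$.

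Suppose \eqref{eq:weights} failed at $\ell\in\grp_\alpha$, and let $\pi'$ be obtained by replacing $\pi(\alpha)$ with $\ell$. Then $\mathbf1-(rI-\Gamma^{\pi'})\lambda^\pi$ is positive in position $\alpha$ and zero elsewhere. Multiplying by $(rI-\Gamma^{\pi'})^{-1}$ shows that $\lambda^{\pi'}-\lambda^\pi$ is nonnegative and nonzero. This contradicts the choice of $\pi$.

Now let $d\in\mathbb C^m$, and evaluate $S$ at $j\omega$. The Cauchy--Schwarz inequality and \eqref{eq:weights} give
\[
\frac{|(Sd)_\ell|^2}{\nu_\ell}=\frac1{\nu_\ell}\Bigl|\sum_{i\in\anc\ell}S_{\ell i}d_i\Bigr|^2\le r\sum_{i\in\anc\ell}\frac{|S_{\ell i}d_i|^2}{\nu_i}.
\]
By \eqref{eq:colineq}, $\sum_\ell|S_{\ell i}d_i|^2\le|d_i|^2$. Summing over $\ell$, we obtain
\begin{equation}\label{eq:global}
S(j\omega)^*PS(j\omega)\preceq rP,\qquad P=\diag\{\nu_i^{-1}I\}.
\end{equation}
Along trajectories, this gives $\|v\|_{P,t}\le\sqrt r\,\|d\|_{P,t}+c_1|\xi(0)|$ for some constant $c_1$. Since the weights are constant on groups, \eqref{eq:groups} gives $\|d\|_{P,t}\le\gamma\|v\|_{P,t}+c_2c$ for some constant $c_2$. The claim follows because $\gamma\sqrt r<1$.

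\emph{Part (b).} Choose $\pi$ so that $\Gamma=\Gamma^\pi$ has spectral radius $\kappa^2$. Some irreducible principal submatrix of $\Gamma$, indexed by a set $\mathcal I$, has the same spectral radius. Let $\lambda$ and $y$ be its positive right and left Perron vectors, extended by zero outside $\mathcal I$. For each node $i$, let $f_i\in\R^m$ be a unit vector that vanishes outside block $i$. Define
\[
p_i=\lambda_\beta\sum_{\alpha:\ i\in\anc{\pi(\alpha)}}\sqrt{y_\alpha}\,f_{\pi(\alpha)}\quad(i\in\grp_\beta),\qquad
d=\sum_i|p_i|f_i,\qquad v=\sum_ip_i.
\]
Each $p_i$ is supported on $\des i$, so there is an orthogonal $U_i$ that maps $|p_i|J_i^\tp f_i$ to $J_i^\tp p_i$. With $U=\diag\{U_i\}$, we have $GUKd=v$.

Let $d^\beta$ and $v^\beta$ be obtained from $d$ and $v$ by zeroing the blocks outside $\grp_\beta$. Both vanish for $\beta\notin\mathcal I$. For $\beta\in\mathcal I$,
\[
|v^\beta|=\sqrt{y_\beta}\,(\Gamma\lambda)_\beta=\kappa^2\lambda_\beta\sqrt{y_\beta},\qquad
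|d^\beta|^2=\lambda_\beta^2(\Gamma^\tp y)_\beta=\kappa^2\lambda_\beta^2y_\beta.
\]
So $|v^\beta|=\kappa|d^\beta|>0$. Set
\[
W=\gamma'\sum_{\beta\in\mathcal I}\frac{d^\beta(v^\beta)^\tp}{|d^\beta|\,|v^\beta|},
\]
where $\gamma'\in(1/\kappa,\gamma]$ avoids the finitely many values for which $I-W$ is singular. The matrix $W$ acts within groups and has norm $\gamma'$. Hence $\Delta=(I-W)^{-1}$ satisfies \eqref{eq:groups} with $c=0$. Finally, $Wv=\gamma'\kappa d$, so $GUKWv=\gamma'\kappa v$. Thus $\eta(\Delta)\ge\gamma'\kappa>1$, and Theorem~\ref{thm:coupled} applies.
\end{proof}

For singleton groups, $\Gamma^\pi$ is triangular with unit diagonal, so $\kappa=1$, in agreement with Proposition~\ref{prop:kl}. The opposite extreme yields a single Kalman inequality for the whole network.

\begin{cor}\label{cor:global}
Let $B$ and $R$ be block-diagonal, and let $N_{\mathcal A}=\max_i|\anc i|$. Then
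\[
S(j\omega)^*RS(j\omega)\preceq N_{\mathcal A}\,R\quad\text{for all }\omega\in\R.
\]
For every DAG, no smaller constant is valid over $\cls(R,I)$, and the radius guaranteed over this class for fully coupled perturbations is exactly $1/\sqrt{N_{\mathcal A}}$.
\end{cor}

\begin{proof}
With a single group, $\kappa^2=N_{\mathcal A}$. Inequality \eqref{eq:weights} holds with $\nu_i=1$ and $r=N_{\mathcal A}$, so \eqref{eq:global} gives the bound. A smaller constant would extend part (a) of Theorem~\ref{thm:groups} to some $\gamma>1/\kappa$, contradicting part (b).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:disc}

The numerical example of \cite{kl} uses the graph $1\to2$ with
\[
B=\begin{bmatrix}1&0\\\beta&1\end{bmatrix},\qquad R=100\begin{bmatrix}1&r\\r&1\end{bmatrix},\qquad|r|<1.
\]
Both nodes are matched, with $T_1=[\,1\ \ {-\beta}\,]^\tp$. We find $\sigma_2=1$ and
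\[
\sigma_1^2=\frac{1-r^2}{1-r^2+(\beta-r)^2}.
\]
The deterioration observed in \cite{kl} therefore has a limit that does not depend on $A$ or $Q$. For $\beta=1$ and $r=0$, for example, every gain in $(2-\sqrt2,\,2+\sqrt2)$ is safe. When $\beta=r\neq0$, the classical margins hold even though neither $B$ nor $R$ is diagonal.

The picture changes if node 2 has a second state, with $B_{21}=[\,\beta\ \ \delta\,]^\tp$ and $B_{22}=[\,1\ \ 0\,]^\tp$. For every $\delta\neq0$, node 1 is unmatched and has no guaranteed margin. The existence of a guarantee thus depends on the direction of the off-diagonal blocks of $B$, and not on their size.

Coupled perturbations cause a loss even when $B=R=I$. On the same graph, apply Lemma~\ref{lem:realize} to the columns of the matrix $S^0$ below. Its hypotheses hold because $\Sigma_1^\sim\Sigma_1=\Sigma_2^\sim\Sigma_2=1$ and $\Sigma_2^\sim\Sigma_1=1/(s-1)$. The construction gives $B=I$ and
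\[
S^0=\frac1{s+1}\begin{bmatrix}s&0\\1&s-1\end{bmatrix},\qquad A=\begin{bmatrix}0&0\\-1&1\end{bmatrix}.
\]
Suppose that $40\%$ of the second command is diverted to the first actuator. Then
\[
\Delta=\begin{bmatrix}1&2/5\\0&3/5\end{bmatrix},\qquad\chi^0(s)=\frac{s-1/5}{s+1}.
\]
Since $\Delta+\Delta^\tp\succ I$, this perturbation destabilizes no centralized LQR loop with $R=I$. Yet the decentralized loop with $Q=\varepsilon I$ has a pole near $1/5$ for small $\varepsilon$.

Corollary~\ref{cor:global} shows how this loss scales. For a chain of $N$ nodes, or a star in which $N-1$ nodes report to a hub, the radius is $1/\sqrt N$. For a tree directed away from its root, it is $1/\sqrt L$, where $L$ is the number of levels, however many nodes there are. Theorem~\ref{thm:groups} covers the intermediate cases. For the chain $1\to2\to3$ with groups $\{1,3\}$ and $\{2\}$, the worst selection gives $\Gamma^\pi=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, and the radius is $(\sqrt5-1)/2$.

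%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

We determined the guaranteed gain margin of decentralized LQR, up to endpoints, for every input weight and every structured input matrix whose diagonal blocks have full column rank. When all nodes are matched, we characterized the LTI perturbations that can create an open right half-plane pole. For block-diagonal $B$ and $R$, we expressed the radius for coupled nonlinear perturbations in terms of the graph.

These are worst-case statements, and a particular design may be more robust. The converse in Theorem~\ref{thm:indep} keeps $B$ fixed, whereas those in Theorems~\ref{thm:coupled} and~\ref{thm:groups} allow the state dimension to grow. We have not determined the margins for coupled perturbations when the state dimension is prescribed, or when only some nodes are matched.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
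\end{document}
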